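# Test Error Estimation after Selection among Arbitrarily Many Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test error of a model selection criterion is the expected loss of the model it picks. We ask whether it can be estimated at rate $1/\sqrt n$ from $n$ validation points, whatever the number $m$ of candidate models. When the criterion minimizes the validation error, with or without a fixed amount of added noise, the answer is no: the minimax rate is $\sqrt{\log m/n}$. If the amount of noise is itself random, the factor $\log m$ disappears, and a rescaled Tibshirani–Tibshirani estimate is exactly unbiased for Gaussian losses.

We then determine the price of this accuracy over all criteria. For Gaussian losses with known covariance and variances at most $\sigma^2$, consider the criteria that select essentially as well as minimizing the error on $\gamma n$ points. As $m\to\infty$, the smallest worst-case root mean squared error with which the test error of such a criterion can be estimated is $(1+o(1))\,\sigma/\{(1-\sqrt\gamma)\sqrt n\}$. For arbitrary bounded losses we give finite-sample confidence intervals, and we find the optimal constant within a factor $1+\sqrt\gamma$ when $\log m=o(n^{1/3})$.

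## 1 Introduction

A learning method usually comes with a tuning step, in which many fitted models are scored on a validation set and one is kept. To decide between two methods, we want the test error of each with its tuning step included. The minimum validation error understates this quantity, and the more heavily tuned method benefits more. Removing the bias is not enough, however. If the variability of the corrected estimate grows with the number of models tried, the comparison still depends on the amount of tuning.

Tibshirani and Tibshirani (2009) correct the minimum error by contrasting it with the minima within folds. Guan (2018) gives a contrast estimate for the usual criterion, and a second estimate for a criterion that adds Gaussian noise to the validation errors. For fixed $m$ and under suitable conditions, both have bias $o(1/\sqrt n)$. Guan and Tibshirani (2018) carry the second estimate over to cross-validation, again for fixed $m$. Shah and Li (2026) obtain minimax rates for the expected value of a best-of-$N$ rule with Gaussian scores. Their constants may depend on the number of candidates, and they leave growing pools open. For unrestricted algorithms, Luo and Barber (2024) show that black-box tests say little about expected risk unless the data are many times larger than the training size. Work on the winner's curse (Andrews et al. 2024; Zrnic and Fithian 2024; Berman et al. 2026) mostly concerns the mean of the realized winner or the best mean, which are different targets.

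In this paper we treat the criterion as something to be designed. How much selection quality must be given up so that the test error can be estimated with an accuracy free of $m$? We show that no fixed level of randomization achieves such accuracy, while a random level does. We then find the exact trade-off over all criteria and all estimates: keeping the selection quality of a fraction $\gamma$ of the data inflates the error of estimation by the factor $1/(1-\sqrt\gamma)$. For the realized winner, a hold-out set costs only $1/\sqrt{1-\gamma}$. The upper bound applies to any criterion we wish to compete with, including the one standard error rule and multi-stage searches.

Section 2 describes two procedures, and Section 3 analyzes them for Gaussian losses. Section 4 gives confidence intervals, Section 5 treats bounded losses, and Section 6 works out two examples. The proofs are in the appendix.

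## 2 Test error estimation with many candidate models

We condition on the training data. The validation set gives i.i.d. vectors $L_1,\dots,L_n\in\mathbb R^m$, where $L_{ij}$ is the loss of model $j$ at point $i$. They have mean $\mu=(\mathrm{Err}_1,\dots,\mathrm{Err}_m)$ and covariance $\Sigma$. The vector of validation errors is $Q=n^{-1}\sum_iL_i$.

A *criterion* $\mathcal C$ is a possibly randomized map from the error matrix to an index $J$. As in Guan (2018), its test error is
$$\mathrm{Err}(\mathcal C)=E\,\mu_J .$$
We judge an estimate $T$ by $\mathrm{RMSE}(T,\mathcal C)=\{E(T-\mathrm{Err}(\mathcal C))^2\}^{1/2}$.

The criterion $\mathcal R$ minimizes $Q_j$. Guan's criterion $\widetilde{\mathcal R}$ minimizes the entries of $Q+\epsilon/\sqrt n+\sqrt{\alpha/n}\,z$, where $\epsilon\sim N(0,\sigma_0^2I)$, $z\sim N(0,\hat\Sigma+\sigma_0^2I)$ and $\alpha$ is a constant. Our benchmark $\mathcal R_k$ minimizes the mean of the first $k<n$ rows. We write
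$$\gamma=\frac kn,\qquad \rho=\sqrt\gamma,\qquad \kappa=\frac{1+\rho}{1-\rho},\qquad \sigma_n=\frac{\sigma}{\sqrt n},\qquad \ell=\sqrt{2\log m},$$
where $\sigma^2$ is an upper bound on the diagonal of $\Sigma$. The $j$th basis vector is $\mathbf e_j$.

### 2.1 Test error estimation with $\mathcal M$

The first criterion mixes over noise levels. It uses only the error matrix.

---
**Selection and estimation with $\mathcal M$**

1. Take subsets $S_1,\dots,S_K$ of size $k$ that cover every row equally often, such as folds, complements of folds, or cyclic windows. Let $Q^l$ be the mean of the rows in $S_l$.
2. Draw $U\sim\mathrm{Unif}(\rho,1)$ and pick the index minimizing
$$Q(U)=Q+\sqrt{\frac{U^{-2}-1}{\gamma^{-1}-1}}\;(Q^1-Q).$$
3. Report
$$\widehat Q(\mathcal M)=\min_jQ_j+\frac{\rho}{1-\rho}\Big(\min_jQ_j-\frac1K\sum_{l=1}^K\min_jQ^l_j\Big).$$
---

For Gaussian losses, $Q^1-Q$ is independent of $Q$ and has covariance proportional to $\Sigma$. Thus $\mathcal M$ acts as $\widetilde{\mathcal R}$ with $\hat\Sigma=\Sigma$, $\sigma_0=0$ and the random level $\alpha=U^{-2}-1$.

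When the $S_l$ are $K$ folds, the bracket in step 3 is the bias estimate of Tibshirani and Tibshirani (2009), and its multiplier is $1/(\sqrt K-1)$. Algebraically, this is the generalized jackknife for a bias of order $n^{-1/2}$ (Schucany et al. 1971). We will identify what it estimates when the bias does not have that form.

### 2.2 Test error estimation with $\mathcal P$

The second criterion is built to attain the optimal constant. It assumes Gaussian losses with known $\Sigma$, and it starts from any criterion $\mathcal A$ for $k$ rows. The residuals about the mean can be simulated without knowing $\mu$, so we regard $\mathcal A$ as a randomized function of the mean of its $k$ rows. Let $z,z',z''$ be independent $N(0,\Sigma/n)$ vectors, and put
$$\alpha=\frac{1-\rho}{\rho},\qquad s=\frac{\sqrt{1-\rho}}{\rho},\qquad \tau=\frac1{\sqrt{1-\rho}} .$$

---
**Selection and estimation with $\mathcal P$**

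1. Input $\mathcal A$ and $v\ge0$. Form $X=Q+\sqrt\alpha\,z$ and $Y=Q-z/\sqrt\alpha$.
2. Let $\pi(x)$ be the law of $\mathcal A(x+sz')$. For probability vectors $q$ on the models, define the penalty
$$c_x(\mathbf e_1)=0,\qquad c_x(q)=\tau\sigma_n\Big(\sqrt{2\,\mathrm{KL}(q\,\|\,\pi(x))}+v\Big)\quad(q\ne\mathbf e_1).$$
3. Draw $U\sim\mathrm{Unif}(0,1)$. Find $q$ minimizing $\langle q,\,UY+\tau\sqrt{1-U^2}\,z''\rangle+c_X(q)$, and draw $J$ from $q$.
4. Report $\widehat Q(\mathcal P)=E_z\min_q\{\langle q,Y\rangle+c_X(q)\}$, where $E_z$ averages over $z$ only.
---

The split in step 1 is the one of Harris (2016) and Guan (2018). The penalty is a PAC-Bayes penalty (McAllester 1999) whose prior is learned from part of the data, as in Ambroladze et al. (2006). Step 3 turns the resulting upper bound into a nearly unbiased estimate.

## 3 Risk analysis for Gaussian validation errors

In this section $L_i\sim N(\mu,\Sigma)$. We do not restrict $m$, the rank of $\Sigma$, or the gaps between the $\mu_j$.

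Both procedures rest on a form of the envelope theorem (Milgrom and Segal 2002). Integrating it over a parameter is familiar from path sampling (Gelman and Meng 1998) and from spin glass theory (Ghirlanda and Guerra 1998).

**Lemma 3.1.** *Let $Z$ be an integrable random vector. Let $c$ be a lower semicontinuous function from the probability simplex to $[0,\infty]$, not identically infinite. Let $q_t$ minimize $\langle q,t\mu+Z\rangle+c(q)$, let $\psi(t)$ be the expected minimum, and put $\mathrm{err}(t)=E\langle q_t,\mu\rangle$. Then*
$$\psi(t')\le\psi(t)+(t'-t)\,\mathrm{err}(t)\quad\text{for all }t,t'. \tag{1}$$
*Hence $\psi$ is concave, $\mathrm{err}$ is nonincreasing, and $\int_{t}^{t'}\mathrm{err}=\psi(t')-\psi(t)$.*

Inequality (1) follows by evaluating the objective for $t'$ at $q_t$. The other statements are standard properties of supergradients.

### 3.1 Selection with a fixed noise level

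A criterion has *noise level* $b\ge1$ if it minimizes a vector distributed as $N(\mu,b^2\Sigma/n)$. This covers $\mathcal R$ and $\mathcal R_k$. When $\hat\Sigma=\Sigma=\sigma^2I$ and $\sigma_0$ is a constant, it also covers $\widetilde{\mathcal R}$, with $b^2=(1+\alpha)(1+\sigma_0^2/\sigma^2)$.

**Theorem 3.2.** *Let $\Sigma=\sigma^2I$ and $m\ge8$, and let $\mathcal C$ have any fixed noise level. Every estimate $T$ satisfies*
$$\sup_\mu\mathrm{RMSE}(T,\mathcal C)\ge\tfrac19\,\sigma_n\sqrt{\log m}.$$
*If an interval covers $\mathrm{Err}(\mathcal C)$ with probability at least $0.9$ for every $\mu$, then for some $\mu$ its length is at least $\frac18\sigma_n\sqrt{\log m}$ with probability at least $0.4$.*

For fixed $b$, the uncorrected $\min_jQ_j$ already attains this order. Its standard deviation is at most $\sigma_n$, and its mean and $\mathrm{Err}(\mathcal C)$ are both within $b\ell\sigma_n$ of $\min_j\mu_j$.

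### 3.2 Selection with $\mathcal M$

**Theorem 3.3.** *(a) For all $n,m,\mu$ and $\Sigma$,*
$$E\,\widehat Q(\mathcal M)=\mathrm{Err}(\mathcal M),\qquad \mathrm{Err}(\mathcal R)\le\mathrm{Err}(\mathcal M)\le\mathrm{Err}(\mathcal R_k),\qquad \mathrm{RMSE}(\widehat Q(\mathcal M),\mathcal M)\le\kappa\sigma_n .$$

*(b) Fix $\rho$. For each $m$, let $\mathcal C$ draw its noise level from an arbitrary distribution on $[1,1/\rho]$, independently of the data. Then*
$$\liminf_{m\to\infty}\ \sup_\Sigma\ \inf_T\ \sup_\mu\ \mathrm{RMSE}(T,\mathcal C)/\sigma_n\ge\kappa .$$

So the uniform law of $U$ and the estimate $\widehat Q(\mathcal M)$ are jointly minimax, as $m\to\infty$, among all ways of randomizing the level in this range.

**Remark.** With four folds, $\widehat Q(\mathcal M)$ is the unmodified Tibshirani–Tibshirani formula. That formula is therefore exactly unbiased for the test error of a specific criterion, with standard deviation at most $3\sigma_n$ for every $m$. Since the bracket in step 3 is nonnegative, the unmodified formula has mean at least $\mathrm{Err}(\mathcal R)$ whenever $K\ge4$.

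### 3.3 Selection with $\mathcal P$ and the optimal trade-off

**Theorem 3.4.** *For every criterion $\mathcal A$ on $k$ rows, every $v\ge0$, and all $m,\mu,\Sigma$,*
$$\mathrm{Err}(\mathcal P)\le\mathrm{Err}(\mathcal A)+\frac{v+5}{\sqrt{1-\rho}}\,\sigma_n,\qquad \mathrm{RMSE}(\widehat Q(\mathcal P),\mathcal P)\le\frac{1+5e^{-v/2}}{1-\rho}\,\sigma_n .$$

Say that $\mathcal C$ has *slack* $a\ge 0$ if $\mathrm{Err}(\mathcal C)\le\mathrm{Err}(\mathcal R_k)+a\sigma_n$ for all $\mu$. The worst-case excess of $\mathrm{Err}(\mathcal R_k)$ over $\min_j\mu_j$ has order $\ell\sigma_n$, so a slack $a=o(\ell)$ is of lower order. Define
$$V_m(\rho,a)=\sup_\Sigma\ \inf_{\mathcal C,\,T}\ \sup_\mu\ \mathrm{RMSE}(T,\mathcal C)/\sigma_n,$$
where the infimum runs over all criteria with slack $a$ and all estimates. Our main result identifies its limit.

**Theorem 3.5.** *For $0<u\le\ell$,*
$$V_m(\rho,a)\ge\frac{(1-\frac52e^{-u^2/2})\,\ell-a}{(1-\rho)\,\ell+3u+2}. \tag{2}$$
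*If $\gamma$ is fixed, $a_m\to\infty$ and $a_m=o(\sqrt{\log m})$, then*
$$\lim_{m\to\infty}V_m(\rho,a_m)=\frac1{1-\sqrt\gamma}.$$

Equivalently, an accuracy of $V\sigma/\sqrt n$ for all $m$ is compatible, to first order, with the selection quality of $(1-1/V)^2n$ points and no more.

## 4 Confidence interval construction

The proofs show that both estimates are Lipschitz functions of a standard Gaussian vector. No resampling is therefore needed. For every $m$, $\mu$ and $\Sigma$, the intervals
$$\widehat Q(\mathcal M)\pm\kappa\sigma_n\sqrt{2\log(2/\delta)},\qquad \widehat Q(\mathcal P)\pm\frac{\sigma_n}{1-\rho}\Big(\sqrt{2\log(2/\delta)}+5e^{-v/2}\Big)$$
cover $\mathrm{Err}(\mathcal M)$ and $\mathrm{Err}(\mathcal P)$, respectively, with probability at least $1-\delta$. By Theorem 3.2, no valid interval for a fixed noise level can have a length free of $m$. This includes intervals from the bootstrap.

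We can now return to the comparison of methods. Suppose that $N$ methods are each tuned by $\mathcal M$ on the same validation set, with test errors $\mathrm{Err}^{(h)}$ and estimates $\widehat Q^{(h)}$. If $\hat h$ minimizes $\widehat Q^{(h)}$, then
$$E\,\mathrm{Err}^{(\hat h)}-\min_h\mathrm{Err}^{(h)}\le E\max_h\big(\mathrm{Err}^{(h)}-\widehat Q^{(h)}\big)\le\kappa\sigma_n\sqrt{2\log N}.$$
The sizes of the tuning grids do not enter. Here $\mathrm{Err}^{(\hat h)}$ is the test error of the preferred method when it is tuned on a fresh validation set.

## 5 Extension to bounded losses

Now let $L_i$ have any distribution on $[0,1]^m$, with $m\ge2$. Put $r=(\log m)/k$ and $\beta=kr^{1/4}/8$. The criterion $\mathcal M_\beta$ is $\mathcal M$ with a softened minimum: it picks $j$ with probability proportional to $\exp\{-\beta U Q_j(U)\}$. This amounts to perturbing the models by small independent Gumbel variables, much like the term $\epsilon$ in $\widetilde{\mathcal R}$. The estimate is unchanged.

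**Theorem 5.1.** *Suppose $r\le1$, and let $\Delta=20\,r^{3/4}/(1-\rho)$. Then*
$$|E\,\widehat Q(\mathcal M)-\mathrm{Err}(\mathcal M_\beta)|\le\Delta,\qquad \mathrm{Err}(\mathcal M_\beta)\le\mathrm{Err}(\mathcal R_k)+\Delta,\qquad \mathrm{Var}\,\widehat Q(\mathcal M)\le\frac{\kappa^2}{4n}.$$
*The interval $\widehat Q(\mathcal M)\pm\big(\kappa\sqrt{\log(2/\delta)/(2n)}+\Delta\big)$ covers $\mathrm{Err}(\mathcal M_\beta)$ with probability at least $1-\delta$.*

For fixed $\gamma$ we have $\Delta=o(1/\sqrt n)$ whenever $\log m=o(n^{1/3})$. The next result shows that the leading constant $\kappa/2$ is then within a factor $1+\rho$ of the best possible. It also shows that, unlike in the Gaussian case, some limit on $m$ is needed.

**Theorem 5.2.** *Fix $\gamma$, and let $m\to\infty$ with $\log m=o(n)$. Suppose that $\mathrm{Err}(\mathcal C)\le\mathrm{Err}(\mathcal R_k)+\Delta_n$ for all distributions on $\{0,1\}^m$. For any estimate $T$, let $V$ be the supremum of $\mathrm{RMSE}(T,\mathcal C)$ over these distributions.*

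*(a) If $\Delta_n=o(\sqrt{\log m/n})$, then $V\ge(1-o(1))/\{2(1-\rho)\sqrt n\}$.*

*(b) If $\Delta_n=o(\log m/n)$, then $V\ge(1-e^{-\gamma}-o(1))\log m/(24n)$.*

By (b), $\Delta_n$ and $V$ cannot both be $O(1/\sqrt n)$ when $\log m/\sqrt n\to\infty$.

## 6 Examples

Both examples are calculations; we report no simulations.

**No signal.** In setting S0 of Guan (2018), $n=100$, $m=30$ and the losses are independent $N(0,1)$. Every criterion has test error $0$, while $E\min_jQ_j\approx-0.204$. The $K$-fold Tibshirani–Tibshirani formula has mean about $0.204(\sqrt K-2)$. This is $-0.12$, $0$ and $0.24$ for $K=2$, $4$ and $10$. The mean of $\widehat Q(\mathcal M)$ is $0$ for every $K$.

**One good model.** Let $\Sigma=\sigma^2I$ and $\mu=-x\ell\sigma_n\mathbf e_1$ with $x>0$. As $m\to\infty$, the test errors divided by $\ell\sigma_n$ have the following limits.

| | $x<1$ | $1<x<1/\rho$ | $x>1/\rho$ |
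|---|---|---|---|
| $\mathcal R$ | $0$ | $-x$ | $-x$ |
| $\mathcal R_k$ | $0$ | $0$ | $-x$ |
| $\mathcal M$ | $0$ | $-(x-1)/(1-\rho)$ | $-x$ |

A fixed noise level produces a jump, which explains Theorem 3.2. If the position of the good model is unknown, no criterion can find it for $x<1$. A competitor of $\mathcal R_k$ must find it for $x>1/\rho$. The flattest path between these two constraints has slope $1/(1-\rho)$, the constant in Theorem 3.5.

## 7 Discussion

Whether a test error can be estimated well depends on how the model was selected. A fixed amount of randomization removes the bias but leaves the target unstable. A random amount stabilizes the target, and a simple fold contrast then estimates it.

Several questions remain. The exact constant is proved for Gaussian losses with known covariance and a slowly growing slack. With zero slack, unknown covariance or bounded losses, we know it only within the factor $1+\sqrt\gamma$. For bounded losses, the range of $\log m$ between $n^{1/3}$ and $n^{1/2}$ is unresolved. We have not treated cross-validation, where the folds are dependent.

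The limit in Theorem 3.5 is approached slowly, so it describes guarantees that must hold for every $m$. For moderate $m$ and $\gamma$ near one, a bound involving $\sqrt{\log m}$ can be smaller. The procedure $\mathcal P$ is mainly of theoretical interest, and $\mathcal M$ is the one to use in practice.

## Appendix: Proofs

We use the following standard facts (Boucheron et al. 2013).

- If $\xi$ is standard Gaussian and $f$ is $c$-Lipschitz, then $f(\xi)$ has variance at most $c^2$ and is sub-Gaussian with variance proxy $c^2$.
- A function of independent variables with bounded differences $c_i$ has variance, and sub-Gaussian variance proxy, at most $\frac14\sum c_i^2$.
- The maximum of $m$ centered sub-Gaussian variables with variance proxy $c^2$ has mean at most $c\sqrt{2\log m}$.
- (Donsker–Varadhan) $E_\nu f\le\mathrm{KL}(\nu\|P)+\log E_Pe^f$.

Lemmas A.1 and A.2 serve the lower bounds. The first is the information inequality argument of Hodges and Lehmann (1951), and the second quantifies the classical $\sqrt{2\log m}$ threshold. Lemmas A.3 and A.4 serve Theorem 3.4.

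**Lemma A.1.** *Suppose $\chi^2(P_{d'}\|P_d)\le e^{I(d-d')^2}-1$ for all $d,d'\in[d_0,d_1]$. For any function $f$ and any estimate $T$,*
$$V:=\sup_d\{E_d(T-f(d))^2\}^{1/2}\ge\frac{|f(d_0)-f(d_1)|}{\sqrt I\,(d_1-d_0)+2}.$$

*Proof.* Assume $V<\infty$. By Cauchy–Schwarz, $|E_{d'}T-E_dT|\le V\chi^2(P_{d'}\|P_d)^{1/2}$. Summing over ever finer partitions gives $|E_{d_1}T-E_{d_0}T|\le V\sqrt I(d_1-d_0)$. At each endpoint, $|E_dT-f(d)|\le V$. ∎

**Lemma A.2.** *Let $G\sim N(d\,\mathbf e_i,I)$ under $P_{i,d}$. Let $0<u\le\ell$ and $\eta=e^{-u^2/2}$.*

*(a) For any randomized index $J$ based on $G$, some $i$ has $P_{i,\ell-u}(J=i)\le\frac32\eta$.*

*(b) For every $i$, $P_{i,\ell+2u}(\arg\max_jG_j=i)\ge1-\eta$.*

*Proof.* (a) Let $P_0$ be the law with $d=0$, and choose $i$ with $P_0(J=i)\le1/m$. Take $d=\ell-u$. On $\{G_i\le\ell\}$, the likelihood ratio $e^{dG_i-d^2/2}$ is at most $e^{(\ell^2-u^2)/2}=m\eta$. The complementary event has $P_{i,d}$-probability at most $\eta/2$.

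(b) A failure requires $G_i\le\ell+u$, or $G_j\ge\ell+u$ for some $j\ne i$. The total probability is at most $\eta/2+\frac m2e^{-(\ell+u)^2/2}\le\eta$. ∎

**Lemma A.3.** *Let $B=(\Sigma/n)^{1/2}$. For all $q,x,h$,*
$$\sqrt{2\,\mathrm{KL}(q\|\pi(x+Bh))}\le\sqrt{2\,\mathrm{KL}(q\|\pi(x))}+\|h\|_2/s .$$

*Proof.* We may assume that $D=\mathrm{KL}(q\|\pi(x))$ is finite. Let $P_g$ be the joint law of $\xi\sim N(g,I)$ and $J=\mathcal A(x+sB\xi)$. For $g=h/s$, the law of $J$ is $\pi(x+Bh)$.

Let $\nu$ have density $q_J/\pi_J(x)$ with respect to $P_0$. Then $J\sim q$ under $\nu$, and $\mathrm{KL}(\nu\|P_0)=D$. Put $\bar\xi=E_\nu\xi$. The Donsker–Varadhan inequality with $f=\langle\bar\xi,\xi\rangle$ gives $\|\bar\xi\|_2^2\le2D$. By data processing,
$$\mathrm{KL}(q\|\pi(x+Bh))\le\mathrm{KL}(\nu\|P_g)=D-\langle g,\bar\xi\rangle+\tfrac12\|g\|_2^2\le\tfrac12\big(\sqrt{2D}+\|g\|_2\big)^2 .\qquad∎$$

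**Lemma A.4.** *Let $\zeta$ be a centered Gaussian vector with variances at most one, and let $\pi$ be a fixed probability vector. Then $W=\sup_q\{-\langle q,\zeta\rangle-\sqrt{2\,\mathrm{KL}(q\|\pi)}\}$ satisfies $P(W>w)\le2e^{1/2-w}$ for all $w$.*

*Proof.* For integers $\lambda\ge1$, let $M_\lambda=\sum_j\pi_je^{-\lambda\zeta_j-\lambda^2/2}$, so that $EM_\lambda\le1$. Given $q$ with $y=\sqrt{2\,\mathrm{KL}(q\|\pi)}<\infty$, choose $\lambda$ with $|\lambda-y|\le1$. The Donsker–Varadhan inequality gives
$$-\langle q,\zeta\rangle-y\le\frac{(\lambda-y)^2}{2\lambda}+\frac{\log M_\lambda}{\lambda}\le\frac12+\sup_{\lambda\ge1}\frac{\log M_\lambda}\lambda .$$
For $x>0$, Markov's inequality yields $P(W>\frac12+x)\le\sum_{\lambda\ge1}e^{-\lambda x}=1/(e^x-1)$. This is at most $2e^{-x}$ when $e^x\ge2$. When $e^x<2$, the bound $2e^{-x}$ exceeds one. ∎

### Proof of Theorem 3.2

Rescale so that $\sigma_n=1$. Take $\mu=-d\,\mathbf e_i$, so that the target is $f(d)=-d\,P(J=i)$. Lemma A.1 applies with $I=1$. The criterion maximizes a $N((d/b)\mathbf e_i,I)$ vector.

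Use Lemma A.2 with $u=2$, which is allowed since $m\ge8$. Set $d_0=b(\ell-2)$ and $d_1=b(\ell+4)$. For the index $i$ of part (a),
$$f(d_0)-f(d_1)\ge(1-\eta)d_1-\tfrac32\eta d_0\ge(1-\tfrac52e^{-2})\,b\ell>0.66\,b\ell .$$
Lemma A.1 gives the lower bound $0.66\,b\ell/(6b+2)\ge\sqrt{\log m}/9$.

For the interval, cut $[d_0,d_1]$ into at most $7b$ pieces of length at most one. The endpoints $d,d'$ of some piece satisfy $|f(d)-f(d')|\ge0.66\,\ell/7\ge\sqrt{\log m}/8$. The two laws of the data are within total variation distance $2\Phi(1/2)-1<0.4$. Under $d$, the interval therefore contains both $f(d)$ and $f(d')$ with probability at least $0.9+0.5-1=0.4$. ∎

### Proof of Theorem 3.3

(a) We have $\mathrm{Cov}(Q^1-Q)=(\gamma^{-1}-1)\Sigma/n$, so $tQ(t)\sim N(t\mu,\Sigma/n)$. Apply Lemma 3.1 with $c=0$ and $Z\sim N(0,\Sigma/n)$. The test error given $U=t$ is $\mathrm{err}(t)$. Since $\mathrm{err}(1)=\mathrm{Err}(\mathcal R)$ and $\mathrm{err}(\rho)=\mathrm{Err}(\mathcal R_k)$, the ordering of the test errors follows. Moreover,
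$$\mathrm{Err}(\mathcal M)=\frac{\psi(1)-\psi(\rho)}{1-\rho}=\frac{E\min_jQ_j-\rho\,E\min_jQ_j^1}{1-\rho}=E\,\widehat Q(\mathcal M).$$

Now add a vector $h_i$ to each row $L_i$. Because the $S_l$ cover the rows equally often, both $\min_jQ_j$ and $K^{-1}\sum_l\min_jQ_j^l$ change by at most $n^{-1}\sum_i\|h_i\|_\infty$. Hence $\widehat Q(\mathcal M)$ changes by at most
$$\frac\kappa n\sum_i\|h_i\|_\infty. \tag{3}$$
Write $L_i=\mu+\Sigma^{1/2}\xi_i$, and note that $\|\Sigma^{1/2}h\|_\infty\le\sigma\|h\|_2$. By Cauchy–Schwarz, $\widehat Q(\mathcal M)$ is $\kappa\sigma_n$-Lipschitz in $(\xi_1,\dots,\xi_n)$. This gives the bound on the RMSE and the first interval of Section 4.

(b) Rescale so that $\sigma_n=1$. Fix $\theta,\delta\in(0,1)$ and let $\omega=\sqrt{1-\theta^2}$. Choose $\Sigma$ and $\mu=d(-1,\theta,\dots,\theta)$ so that
$$Q_1=\xi_1-d,\qquad Q_j=-\theta(\xi_1-d)+\omega\xi_j\quad(j\ge2),$$
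with $\xi$ standard Gaussian. Changing $d$ only shifts $\xi_1$, so Lemma A.1 applies with $I=1$.

At noise level $b$, model 1 is selected with probability
$$P\big\{(1+\theta)(d/b-\xi_1)\ge\omega\max_{j\ge2}(-\xi_j)\big\}.$$
The maximum divided by $\ell$ tends to one in probability. Put $d_*=\omega\ell/(1+\theta)$. Uniformly over $b\in[1,1/\rho]$, the selection probability tends to $0$ at $d_0=(1-\delta)d_*$ and to $1$ at $d_1=(1+\delta)d_*/\rho$. The test errors at these two points are thus $\theta d_0+o(\ell)$ and $-d_1+o(\ell)$. The bound of Lemma A.1 converges to
$$\frac{1+\delta+\rho\theta(1-\delta)}{1+\delta-\rho(1-\delta)}.$$
Letting $\delta\to0$ and $\theta\to1$ gives $\kappa$. ∎

### Proof of Theorem 3.4

The vectors $X\sim N(\mu,\Sigma/(n\rho))$ and $Y\sim N(\mu,\tau^2\Sigma/n)$ are independent. The penalty is Borel in $(x,q)$ and lower semicontinuous in $q$, so a measurable minimizer exists.

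*Bias.* Given $X=x$ and $U=t$, the vector in step 3 is distributed as $t\mu+Z$ with $Z\sim N(0,\tau^2\Sigma/n)$. Let $\psi_x$ be the function of Lemma 3.1 for the penalty $c_x$. Then
$$\mathrm{Err}(\mathcal P)=E\psi_X(1)-E\psi_X(0)=E\,\widehat Q(\mathcal P)-E\psi_X(0).$$
Taking $q=\mathbf e_1$ shows that $\psi_x(0)\le0$. For a lower bound, write $Z=\tau\sigma_n\zeta$, and let $W$ be as in Lemma A.4 with $\pi=\pi(x)$. Then
$$-\frac{\psi_x(0)}{\tau\sigma_n}\le-E\min(\zeta_1,\,v-W)=E(\zeta_1+W-v)_+\le E(\zeta_1-\tfrac v2)_++E(W-\tfrac v2)_+ .$$
By Lemma A.4 and the bound $P(\zeta_1>w)\le e^{1/2-w}$, the right side is at most $3e^{1/2}e^{-v/2}\le5e^{-v/2}$. Hence
$$0\le\mathrm{Err}(\mathcal P)-E\,\widehat Q(\mathcal P)\le5\tau\sigma_ne^{-v/2}. \tag{4}$$

*Selection quality.* Since $1/\rho+s^2=1/\rho^2$, we have $X+sz'\sim N(\mu,\Sigma/k)$. Thus $E\langle\pi(X),\mu\rangle=\mathrm{Err}(\mathcal A)$. Take $q=\pi(X)$ in step 4, and use the independence of $X$ and $Y$. This gives $E\,\widehat Q(\mathcal P)\le\mathrm{Err}(\mathcal A)+\tau\sigma_nv$. Together with (4), it proves the first claim.

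*Variance.* Write $Q=\mu+B\xi$ with $\xi$ standard Gaussian. Replacing $\xi$ by $\xi+h$ shifts both $X$ and $Y$ by $Bh$. The term $\langle q,Y\rangle$ changes by at most $\sigma_n\|h\|_2$. By Lemma A.3, applied in both directions, $c_X(q)$ either stays infinite or changes by at most $\tau\sigma_n\|h\|_2/s$. Now
$$1+\frac\tau s=1+\frac{\rho}{1-\rho}=\frac1{1-\rho}.$$
Minimizing over $q$ and averaging over $z$ preserve Lipschitz constants. Therefore $\widehat Q(\mathcal P)$ is $\sigma_n/(1-\rho)$-Lipschitz in $\xi$. Combining this with (4) and $\tau\le1/(1-\rho)$ gives the second claim and the second interval of Section 4. ∎

### Proof of Theorem 3.5

Take $\Sigma=\sigma^2I$ and rescale so that $\sigma_n=1$. By sufficiency, $\mathcal C$ may be taken to be a randomized function of $G=-Q$. Let $i$ be the index of Lemma A.2(a), and let $f(d)=\mathrm{Err}(\mathcal C)$ at $\mu=-d\,\mathbf e_i$. Set $d_0=\ell-u$ and $d_1=(\ell+2u)/\rho$.

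Part (a) of that lemma gives $f(d_0)\ge-\frac32\eta d_0$. The criterion $\mathcal R_k$ maximizes a $N(\rho d\,\mathbf e_i,I)$ vector. Part (b) and the slack condition therefore give $f(d_1)\le-(1-\eta)d_1+a$. It follows that
$$\rho\{f(d_0)-f(d_1)\}\ge(1-\tfrac52\eta)\ell-a,\qquad \rho(d_1-d_0+2)\le(1-\rho)\ell+3u+2 .$$
Lemma A.1 now yields (2).

Taking $u=\sqrt\ell$ in (2) gives $\liminf V_m(\rho,a_m)\ge1/(1-\rho)$. For the upper bound, apply Theorem 3.4 with $\mathcal A=\mathcal R_k$ and $v=a_m\sqrt{1-\rho}-5$, which tends to infinity. ∎

### Proof of Theorem 5.1

By (3), the estimate has bounded differences $\kappa/n$. This gives the variance bound. It also gives the interval, once the bias is controlled.

Write $tQ(t)=\sum_iw_i(t)L_i$. Let $u_0$ and $u_1$ be the orthogonal unit vectors along $\mathbf 1$ and $\mathbf 1_{S_1}/k-\mathbf 1/n$. Then $w(t)=n^{-1/2}(tu_0+\sqrt{1-t^2}\,u_1)$. For $\rho\le t<1$,
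$$0\le w_i\le\frac1k,\quad \sum_iw_i=t,\quad \|w\|_2^2=\frac1n,\quad \langle w,w'\rangle=0,\quad \|w'\|_2^2=\frac1{n(1-t^2)}. \tag{5}$$
Let $F(x)=-\beta^{-1}\log\sum_je^{-\beta x_j}$, and let the probability vector $p(x)$ be its gradient. With $D_i=L_i-\mu$, define
$$\Psi(t,y)=E\,F\Big(y\mu+\sum_iw_i(t)D_i\Big).$$
Define $\Psi_\infty$ in the same way, with the minimum in place of $F$. Then
$$0\le\Psi_\infty-\Psi\le(\log m)/\beta=8r^{3/4}. \tag{6}$$
For Gaussian losses, $\Psi$ would not depend on $t$. We claim that in general
$$\int_\rho^1\sup_y|\partial_t\Psi(t,y)|\,dt\le6r^{3/4}. \tag{7}$$

Fix $t$ and $y$, and let $x$ be the random argument of $F$. Put $x^{(i)}=x-w_iD_i$ and $g_i=-E\langle p(x),D_i\rangle$. Since $x^{(i)}$ is independent of the centered vector $D_i$, we have $E\langle p(x^{(i)}),D_i\rangle=0$. Differentiating along the segment from $x^{(i)}$ to $x$ gives
$$g_i=\frac\beta2\int_0^{w_i}E\sum_{j,l}(p_jp_l)(x^{(i)}+\lambda D_i)\,(D_{ij}-D_{il})^2\,d\lambda .$$
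Because $|D_{ij}-D_{il}|\le2$, each product $p_jp_l$ varies along this segment by a factor of at most $e^{4\beta/k}$. We move its argument to $x^{(i)}$, use independence to replace $(D_{ij}-D_{il})^2$ by its mean, and then move the argument to $x$. With $\theta=8\beta/k=r^{1/4}\le1$, this gives
$$e^{-\theta}w_iH\le g_i\le e^{\theta}w_iH,\qquad H=\frac\beta2\sum_{j,l}E[p_j(x)p_l(x)]\;E(D_{1j}-D_{1l})^2 .$$
The number $H$ does not depend on $i$.

Each coordinate of $\sum_iw_iD_i$ is sub-Gaussian with variance proxy $1/(4n)$. Therefore
$$e^{-\theta}\frac Hn\le\sum_iw_ig_i\le E\max_j\Big(-\sum_iw_iD_{ij}\Big)\le\sqrt{r/2}.$$
Using (5), and in particular $\langle w,w'\rangle=0$, we get
$$|\partial_t\Psi|=\Big|\sum_iw_i'(g_i-w_iH)\Big|\le(e^\theta-1)H\|w\|_2\|w'\|_2\le\frac{e(e-1)}{\sqrt2}\,\frac{r^{3/4}}{\sqrt{1-t^2}} .$$
Since $\int_0^1(1-t^2)^{-1/2}dt=\pi/2$, this proves (7).

The test error of $\mathcal M_\beta$ given $U=t$ is $\partial_y\Psi(t,t)$. The chain rule and (7) give
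$$\big|(1-\rho)\,\mathrm{Err}(\mathcal M_\beta)-\{\Psi(1,1)-\Psi(\rho,\rho)\}\big|\le6r^{3/4}. \tag{8}$$
Also $(1-\rho)E\,\widehat Q(\mathcal M)=\Psi_\infty(1,1)-\Psi_\infty(\rho,\rho)$. By (6) and (8), the bias is at most $14r^{3/4}/(1-\rho)$ in absolute value.

Finally, apply (8), (7) and (6) in turn:
$$(1-\rho)\,\mathrm{Err}(\mathcal M_\beta)\le\Psi(\rho,1)-\Psi(\rho,\rho)+12r^{3/4}\le\Psi_\infty(\rho,1)-\Psi_\infty(\rho,\rho)+20r^{3/4}.$$
By (1), with $c=0$ and $Z=\rho(Q^1-\mu)$, the last difference is at most $(1-\rho)\,\mathrm{Err}(\mathcal R_k)$. ∎

### Proof of Theorem 5.2

(a) Let all losses be independent Bernoulli$(1/2)$, except that column $i$ has mean $\frac12-d\sigma_n$, where $\sigma_n=1/(2\sqrt n)$. Choose $i$ so that $P(J=i)\le1/m$ when $d=0$. Fix $\delta\in(0,1)$, and set $u=\delta\ell$, $d_0=\ell-u$ and $d_1=(\ell+2u)/\rho$. Here
$$1+\chi^2(P_{d'}\|P_d)=\{1+(d-d')^2/(n-d^2)\}^n,$$
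so Lemma A.1 applies with $I=(1-d_1^2/n)^{-1}\to1$.

Let $G_i=(\frac12-Q_i)/\sigma_n$. On $\{G_i\le\ell\}$, the log likelihood ratio of $d_0$ against $0$ is
$$\sqrt n\,G_i\operatorname{artanh}\frac{d_0}{\sqrt n}+\frac n2\log\Big(1-\frac{d_0^2}n\Big)\le\frac{d_0\ell}{1-d_0^2/n}-\frac{d_0^2}2=\log m-\frac{u^2}2+o(\ell^2).$$
Hoeffding's inequality gives $P_{d_0}(G_i>\ell)\le e^{-u^2/2}$. Hence $P_{d_0}(J=i)\to0$. At $d_1$, the union bound of Lemma A.2(b), with Hoeffding's tails, shows that $\mathcal R_k$ selects $i$ with probability at least $1-2e^{-u^2/2}$.

Thus $f(d)=(\mathrm{Err}(\mathcal C)-\frac12)/\sigma_n$ satisfies $f(d_0)-f(d_1)\ge(1-o(1))\ell/\rho$. Lemma A.1 gives $\liminf V/\sigma_n\ge1/(1-\rho+3\delta)$. Now let $\delta\to0$.

(b) Declare each row *hard* with probability $p=(\log m)/(4n)$, and let $N$ be the number of hard rows. Under $P_*$, the losses in a hard row are independent fair coins, and all other losses are zero. The law $P_i$ is the same, except that model $i$ always has loss zero. We include the labels of the hard rows in the sample space, so that $dP_i^n/dP_*^n\le2^N$. Choose $i$ with $P_*^n(J=i)\le1/m$. By Cauchy–Schwarz,
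$$P_i^n(J=i)\le(E\,4^N/m)^{1/2}\le(e^{3np}/m)^{1/2}=m^{-1/8}.$$
So the test error of $\mathcal C$ under $P_i$ is $f_0\ge(1-m^{-1/8})p/2$.

Let $P'$ draw a row from $P_i$ with probability $1-1/n$, and otherwise return $\mathbf 1-\mathbf e_i$. One such row among the first $k$ makes $\mathcal R_k$ select $i$. The test error of $\mathcal C$ under $P'$ is therefore $f_1\le e^{-\gamma}(p/2+1/n)+\Delta_n$. It follows that $f_0-f_1\ge(1-e^{-\gamma}-o(1))p/2$.

Finally, $(P')^n\ge(1-1/n)^nP_i^n\ge\frac14P_i^n$. Taking norms in $L^2(P_i^n)$,
$$f_0-f_1\le\|T-f_0\|+\|T-f_1\|\le V+2V .\qquad∎$$
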